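# A Short Proof of Convergence for Performative Prediction with Corruptions

Claude

*Autonomous unpublished manuscript*

## Abstract

In performative prediction, the deployed model changes the distribution of the data. Shan, Zhao and Zhou (2023) studied this problem when a fraction of the data is arbitrarily corrupted, and gave a convergence theorem for a robust gradient method. The hard part of their proof is an imported guarantee for a recursive spectral mean estimator. In this paper, we give a short proof that includes the estimator. We observe that the theorem does not depend on which subspaces the estimator selects, so Bernstein's inequality, counting and orthogonality suffice. The proof needs no fourth moments, has explicit constants, and reduces the batch size from $\widetilde O(d^2\log(T/\delta))$ to $O(\log d\cdot\log(T/\delta))$. The published statement omits two conditions: a normalization assumed in its proof, and a minimum amount of trimming when corruptions are very rare. We show that it is false without either one, and prove a stronger bound with both made explicit.

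## 1 INTRODUCTION

A learning system often changes the population it is trained on. For example, a lender's scoring rule changes how applicants behave, and so changes the data on which the next rule is fitted. Perdomo et al. [2020] named this feedback *performative prediction*. The same data may also be *corrupted*, since some applications are forged or misrecorded.

Shan et al. [2023] treated both effects together. Their algorithm RPGD runs projected gradient descent on gradients estimated by the dimension-halving method of Lai et al. [2016]. Their main theorem (Theorem 3) says that RPGD approaches a neighborhood of the stable point at a linear rate, while tolerating a corruption level of order $1/\log d$.

However, the complete argument is long. It first derives a three-term recursion with auxiliary parameters. It then invokes an estimation lemma of Prasad et al. [2020], whose proof involves a separate one-dimensional analysis, VC theory, moment comparisons under conditioning, covariance concentration and a spectral argument. A known contraction argument [Wood et al., 2022] can replace the recursion, but it does nothing for the estimation lemma.

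In this paper, we prove both parts, quoting only Bernstein's inequality for vectors and textbook facts about convexity. Our technical contribution is the analysis of the estimator. The theorem measures noise by the *total* variance of the gradient, and total variance adds up over any orthogonal decomposition, even one chosen after seeing the data. Therefore three sums over the original sample control every level of the recursion at once. No covariance matrix or eigenvalue appears in the proof.

Two corrections to the published statement are needed. First, its proof assumes that a certain curvature parameter $\widehat\alpha$ is at least one, and the stated bound is false when $\widehat\alpha$ is small. We prove a bound for all $\widehat\alpha>0$, which implies the stated one for $\widehat\alpha\ge1/2$. Second, the estimator as printed trims too few points when the corruption level is close to zero. We put a floor under its trimming parameter, and above that floor the algorithm is unchanged.

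Section 2 reviews earlier work and Section 3 sets up the problem. Section 4 states the results, Section 5 compares them with the published theorem, and Section 6 concludes. The appendices contain complete proofs.

## 2 RELATED WORK

Our proof draws on two lines of research.

**Performative prediction.** Perdomo et al. [2020] introduced stable points. Mendler-Dünner et al. [2020] and Drusvyatskiy and Xiao [2022] analyzed stochastic gradient methods for finding them; see Kehrenberg et al. [2026] for a survey. Wood et al. [2022, Theorems 3.3 and 4.1] treat an inexact gradient step as a perturbed contraction. Our Lemma 1 is their argument, and we claim no novelty for it. Their high-probability bound assumes a tail condition on the gradient error, whereas under corruptions the main task is to control that error. Pollatos et al. [2025] study corruptions in performative reinforcement learning, with a different estimator.

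**Learning in the presence of corruptions.** Diakonikolas et al. [2016] and Lai et al. [2016] gave efficient robust mean estimators in high dimension, and Prasad et al. [2020] applied the latter to gradients. The spectral analysis of Lai et al. bounds the error by the operator norm of the covariance. This is finer than what Shan et al. [2023] state or use, and we do not reprove it.

Several of our ingredients are known. Prasad et al. [2019] treat clean points far from the mean as extra corruptions. They, like Lugosi and Mendelson [2021], use trimming levels of order $\epsilon+\log(1/\delta)/n$. Bounding the effect of deleted points by their second moment underlies the notion of resilience [Steinhardt et al., 2018]. The closest precedent for our treatment of a single trimming step is Allouah et al. [2023], who bound coordinate-wise medians and nearest-neighbor averages deterministically by the total variance of the honest inputs. What we add is that estimates of this kind control the entire adaptive recursion, and still give the threshold $1/\log d$.

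## 3 PROBLEM FORMULATION

We use the setting of Shan et al. [2023]. Norms are Euclidean and logarithms are natural. We take $d\ge2$, so that $\log d>0$, and $\delta\in(0,1)$.

**Environment model.** Let $\mathcal X\subseteq\mathbb R^d$ be closed and convex. In round $t$, the learner has deployed $x_t\in\mathcal X$ and receives $n$ fresh independent samples from
$$\mathcal P_t=(1-\epsilon)\mathcal D(x_t)+\epsilon\mathcal Q,$$
where $\mathcal Q$ is arbitrary. For a loss $\ell(z;x)$, write $f_y(x)=\mathbb E_{z\sim\mathcal D(y)}[\ell(z;x)]$. Gradients are taken in $x$ with $y$ held fixed.

**Algorithmic measure.** We measure the distance to the *performatively stable point*, defined by
$$\bar x\in\arg\min_{x\in\mathcal X}f_{\bar x}(x).$$
Under the assumptions below, it exists and is unique when $\widehat\alpha:=\alpha-\beta\gamma>0$ [Perdomo et al., 2020; Drusvyatskiy and Xiao, 2022].

**Assumption 1** (Smoothness)**.** The gradient $\nabla\ell(z;x)$ is $L$-Lipschitz in $x$ and $\beta$-Lipschitz in $z$.

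**Assumption 2** (Strong convexity)**.** Each function $\ell(z;\cdot)$ is $\alpha$-strongly convex.

**Assumption 3** (Lipschitz distribution)**.** For all $x,y\in\mathcal X$ and every 1-Lipschitz function $\phi$, we have $\mathbb E_{\mathcal D(x)}\phi-\mathbb E_{\mathcal D(y)}\phi\le\gamma\|x-y\|$.

**Assumption 4** (Bounded variance)**.** For all $x\in\mathcal X$, we have $\mathbb E_{z\sim\mathcal D(x)}\|\nabla\ell(z;x)-\nabla f_x(x)\|^2\le\sigma^2$.

**Remark 1.** Shan et al. also assume that, in every direction, the fourth central moment of the gradient is at most a constant times its squared variance. We do not need this assumption.

## 4 ALGORITHM AND CONVERGENCE GUARANTEES

We first reduce convergence to gradient estimation, then bound the estimation error, and finally combine the two.

### 4.1 Recursive Formula

Given an estimate $\widetilde g_t$ of $\nabla f_{x_t}(x_t)$, the update is
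$$x_{t+1}=\arg\min_{x\in\mathcal X}\ \langle\widetilde g_t,x\rangle+\frac1{2\eta}\|x-x_t\|^2=\Pi_{\mathcal X}(x_t-\eta\widetilde g_t),\tag{$\star$}$$
where $\Pi$ denotes Euclidean projection. Strong convexity removes a fraction $\alpha\eta$ of the distance to $\bar x$, and the distribution change gives back at most a fraction $\beta\gamma\eta$. This yields the following lemma, proved in Appendix B.

**Lemma 1** (after Wood et al. [2022])**.** *Suppose Assumptions 1–3 hold, $\widehat\alpha>0$ and $0<\eta\le1/L$. If $\|\widetilde g_t-\nabla f_{x_t}(x_t)\|\le\Delta$ for all $t\le T$, then*
$$\|x_{T+1}-\bar x\|^2\le(1-\widehat\alpha\eta)^T\|x_1-\bar x\|^2+\Delta^2/\widehat\alpha^2.$$

### 4.2 Robust Gradient Estimator

Algorithm 1 is the estimator of Shan et al. We call its input corruption level $\tau$, to distinguish it from the true level $\epsilon$. They also allow this input to exceed $\epsilon$.

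> **Algorithm 1:** GradientEstimator$(S,\tau,d)$
>
> 1. Compute the coordinate-wise median $c$ of $S$.
> 2. Take the smallest closed ball around $c$ holding at least $(1-\tau)^2|S|$ points of $S$. Let $\widetilde S$ be the points inside it.
> 3. If $d=1$, return the mean of $\widetilde S$.
> 4. Split the space into the span $V$ of the top $d/2$ principal components of $\widetilde S$ (rounded either way) and its orthogonal complement $W$.
> 5. Return GradientEstimator$(\Pi_V\widetilde S,\tau,\dim V)+\operatorname{mean}(\Pi_W\widetilde S)$.

**Lemma 2.** *Let $g_1,\dots,g_n\in\mathbb R^d$ be i.i.d. from $(1-\epsilon)P+\epsilon Q$, where $P$ has mean $\mu$ and $\mathbb E_P\|g-\mu\|^2\le\sigma^2$. Suppose*
$$\max\Big\{\epsilon,\frac{48\log(6/\delta)}n\Big\}\le\tau\le\frac1{48\log d}.$$
*Then with probability at least $1-\delta$, the output $\widetilde g$ of Algorithm 1 satisfies*
$$\|\widetilde g-\mu\|\le24\,\sigma\sqrt{\tau\log d}.$$

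The proof, in Appendix C, has three steps. Call a point *good* if it is uncorrupted and within $R=2\sigma/\sqrt\tau$ of $\mu$.

(a) Most points are good, and their deviations from $\mu$ have a small sum and a small sum of squares. This is the only use of probability.

(b) In each call, the median is within $R$ of the projected mean, so every surviving point is within $3R$ of it.

(c) Different calls write to orthogonal subspaces, so their squared errors add.

### 4.3 Overall Algorithm

> **Algorithm 2:** RPGD
>
> For $t=1,\dots,T$: draw $z_t^1,\dots,z_t^n$ from $\mathcal P_t$, compute $\widetilde g_t=$ GradientEstimator$(\{\nabla\ell(z_t^i;x_t)\}_{i=1}^n,\tau,d)$, and deploy the point $x_{t+1}$ given by $(\star)$.

The two lemmas and a union bound give the convergence guarantee (Appendix D).

**Theorem 3.** *Suppose Assumptions 1–4 hold, $\widehat\alpha>0$, $0<\eta\le1/L$, and*
$$\tau_0:=\max\Big\{\epsilon,\frac{48\log(6T/\delta)}n\Big\}\le\tau\le\frac1{48\log d}.$$
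*Then with probability at least $1-\delta$, RPGD satisfies*
$$\|x_{T+1}-\bar x\|^2\le(1-\widehat\alpha\eta)^T\|x_1-\bar x\|^2+576\,\tau\log d\cdot\frac{\sigma^2}{\widehat\alpha^2}.$$

## 5 DISCUSSIONS

**Recovering the published theorem.** Theorem 3 of Shan et al. involves an unspecified constant $C$, inherited from their estimation lemma. It assumes $\widehat\alpha>0$ and
$$\epsilon<\frac1{C^2\log d},\qquad\eta\le\frac1{4\beta^2\gamma^2/\widehat\alpha+2L},\qquad n=\frac{16d^2\log d}{A^4}\log\frac{dT\log d}{A^{8/3}\delta},\tag{1}$$
where $A=\frac12\big(1/(C\sqrt{\log d})-\sqrt\epsilon\big)$ and we round $n$ up. Its conclusion is that, with probability at least $1-\delta$,
$$\|x_{T+1}-\bar x\|^2\le\Big(1-\frac{\widehat\alpha\eta}3\Big)^T\|x_1-\bar x\|^2+\frac{2+8\eta}{\widehat\alpha}\sigma^2.\tag{2}$$
Substituting (1) into Theorem 3 gives the following (Appendix E).

**Corollary 4.** *Suppose Assumptions 1–4 hold, $\widehat\alpha>0$, and (1) holds with $C=24$ or any larger constant. Then with probability at least $1-\delta$, RPGD with $\tau=\tau_0$ satisfies*
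$$\|x_{T+1}-\bar x\|^2\le(1-\widehat\alpha\eta)^T\|x_1-\bar x\|^2+\sigma^2/\widehat\alpha^2.\tag{3}$$
*In particular, (2) holds whenever $\widehat\alpha\ge1/2$. Moreover, $\tau_0=\epsilon$ whenever $\epsilon\ge1/(5C^4d^2\log^3d)$.*

**The two corrections.** The published proof starts by rescaling the loss so that $\widehat\alpha\ge1$, but (2) is not invariant under rescaling. For $\widehat\alpha<1$, undoing the rescaling turns its last term into $(2+8\eta\widehat\alpha)\sigma^2/\widehat\alpha^2$. Hence (3) is at least as strong as what that argument yields, for every $\widehat\alpha$.

As for trimming, Lai et al. [2016] include a slack term in the trimmed fraction. The version printed by Shan et al. has none, and our floor on $\tau$ plays that role. Appendix F shows that no proof can avoid either correction.

**Proposition 5.** *Fix any $C>0$ and $d\ge2$, and let $\delta<1/2$ and $\epsilon\le1/3$. In each case below, (2) fails with probability greater than $\delta$ on an instance satisfying (1), Assumptions 1–4 and the fourth-moment condition of Remark 1.*

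1. *$\epsilon>0$, $\widehat\alpha=\epsilon^2/80$, $T$ is large, and the algorithm is arbitrary.*
2. *$\widehat\alpha=1$, $1\le\epsilon n\le\frac16\log\frac T{2\delta}$, and RPGD uses $\tau=\epsilon$.*
3. *$\widehat\alpha=1$, $T=1$, $\delta$ is small, and RPGD uses $\tau=\epsilon=0$.*

By the second case, the floor has the right order, $\log(T/\delta)/n$.

**Dependency on $d$ and $\epsilon$.** By Theorem 3, bound (3) needs only $\epsilon\le1/(576\log d)$ and $n\ge48\cdot576\,\log d\,\log(6T/\delta)$. The factor $d^2$ in (1) is thus unnecessary, as is the blow-up when $\epsilon$ nears its threshold. With $\tau=\tau_0$, the residual error is of order $(\epsilon+\log(6T/\delta)/n)\,\sigma^2\log d/\widehat\alpha^2$. On clean data, it vanishes as $n$ grows.

## 6 CONCLUSION

We gave a short proof of the convergence of RPGD, including its gradient estimator, and identified two conditions missing from the published statement. The proof works for any choice of subspaces of the prescribed dimensions. Principal components matter for guarantees in terms of the operator norm of the covariance, and it would be interesting to find an equally short proof of those.

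## A Useful Lemmas

**Lemma 6** (Gradient step)**.** *If $f$ is $\alpha$-strongly convex and $L$-smooth on $\mathbb R^d$ and $0<\eta\le1/L$, then $x\mapsto x-\eta\nabla f(x)$ is $(1-\alpha\eta)$-Lipschitz.*

This is Theorem 2.1.5 of Nesterov [2004], applied to the convex function $\frac12\|\cdot\|^2-\eta f$.

**Lemma 7** (Bernstein's inequality)**.** *Let $\xi_1,\dots,\xi_n$ be i.i.d. in a Euclidean space, with $\|\xi_i\|\le1$ and $\mathbb E\|\xi_i\|^2\le v$. Then for $s>0$,*
$$\Pr\Big[\Big\|\frac1n\sum_i\xi_i-\mathbb E\xi_1\Big\|\ge s\Big]\le2\exp\Big(-\frac{ns^2}{2v+4s/3}\Big).$$

This is the usual Bernstein form of the Bennett bound in Pinelis [1994, Theorem 3.4], applied to the centered variables, whose norms are at most 2.

## B Proof of Lemma 1

*Proof.* Write $f=f_{\bar x}$ and $r_t=\|x_t-\bar x\|$. For each unit vector $v$, the function $z\mapsto\langle\nabla\ell(z;x_t),v\rangle$ is $\beta$-Lipschitz. Assumption 3 then gives $\|\nabla f_{x_t}(x_t)-\nabla f(x_t)\|\le\beta\gamma r_t$, so
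$$\|\widetilde g_t-\nabla f(x_t)\|\le\beta\gamma r_t+\Delta.$$
Since $\bar x$ minimizes $f$ on $\mathcal X$, we have $\bar x=\Pi_{\mathcal X}(\bar x-\eta\nabla f(\bar x))$. Projections are nonexpansive, so Lemma 6 gives
$$r_{t+1}\le(1-\alpha\eta)r_t+\eta(\beta\gamma r_t+\Delta)=(1-\widehat\alpha\eta)\,r_t+\widehat\alpha\eta\cdot\frac\Delta{\widehat\alpha}.$$
The right side is a convex combination, and hence
$$r_{t+1}^2\le(1-\widehat\alpha\eta)\,r_t^2+\widehat\alpha\eta\cdot\frac{\Delta^2}{\widehat\alpha^2}.\tag{4}$$
Iterating (4) proves the lemma. ∎

**Remark 2.** Inequality (4) also holds if Assumptions 1 and 2 are imposed only on $\mathcal X$. Let $w=\|x_{t+1}-x_t\|^2$. The optimality condition for $(\star)$, followed by the quadratic upper and lower bounds on $f$, gives
$$r_{t+1}^2+w-r_t^2\le2\eta\langle\widetilde g_t,\bar x-x_{t+1}\rangle\le\eta Lw-\alpha\eta(r_t^2+r_{t+1}^2)+2\eta(\beta\gamma r_t+\Delta)r_{t+1}.$$
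Now use $\eta L\le1$, $2r_tr_{t+1}\le r_t^2+r_{t+1}^2$ and $2\Delta r_{t+1}\le\widehat\alpha r_{t+1}^2+\Delta^2/\widehat\alpha$.

## C Proof of Lemma 2

*Proof.* We may assume $\sigma>0$, since the case $\sigma=0$ follows by letting $\sigma\downarrow0$. Put $R=2\sigma/\sqrt\tau$ and work in the coordinates $u_i=(g_i-\mu)/R$. Under $P$, we have $\mathbb Eu=0$ and $\mathbb E\|u\|^2\le\tau/4$. Call $i$ *good* if $g_i$ was drawn from $P$ and $\|u_i\|\le1$, and let $G$ be the set of good indices.

**(a) Three sums.** Consider the variables
$$\mathbf 1_{i\notin G},\qquad\|u_i\|^2\mathbf 1_{i\in G},\qquad u_i\mathbf 1_{i\in G}.$$
The first has mean at most $\epsilon+\tau/4\le5\tau/4$, by Markov's inequality. The second has mean at most $\tau/4$. Since $\mathbb E_Pu=0$, the mean of the third has norm at most $\mathbb E_P[\|u\|\mathbf 1_{\|u\|>1}]\le\tau/4$.

All three have norm at most 1 and second moment at most $5\tau/4$. Apply Lemma 7 to each with $s=\tau/4$. Except with probability $6e^{-n\tau/48}\le\delta$,
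$$n-|G|\le\frac{3\tau n}2,\qquad\sum_{i\in G}\|u_i\|^2\le\frac{\tau n}2,\qquad\Big\|\sum_{i\in G}u_i\Big\|\le\frac{\tau n}2.\tag{5}$$
The rest of the proof is deterministic, given (5).

**(b) Survivors are bounded.** The algorithm makes $m\le1+\lceil\log_2d\rceil\le3\log d$ calls, so $\tau m\le1/16$. Say that call $j$ works in the subspace $V_j$, receives the indices $I_{j-1}$ and keeps $I_j$, where $I_0=\{1,\dots,n\}$. For every $j$,
$$|I_j|\ge(1-\tau)^{2m}n\ge(1-2\tau m)n\ge7n/8.\tag{6}$$

Let $c\in V_j$ be the median in call $j$, and let $e$ be a vector of the orthonormal basis in which it is computed. At least half of the indices in $I_{j-1}$ satisfy $|\langle u_i,e\rangle|\ge|\langle c,e\rangle|$. At least $7n/16-3\tau n/2\ge\tau n/2$ of these are good. Summing squares over these indices and over $e$ gives
$$\frac{\tau n}2\|c\|^2\le\sum_{i\in G}\|u_i\|^2\le\frac{\tau n}2,$$
so $\|c\|\le1$.

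The ball of radius 2 around $c$ therefore contains every good point of this call. By (5) and (6), these points form a fraction at least $1-12\tau/7\ge(1-\tau)^2$ of $I_{j-1}$. So the ball chosen by the algorithm has radius at most 2, and
$$\|\Pi_{V_j}u_i\|\le3\quad\text{for all }i\in I_j.\tag{7}$$

**(c) Errors are orthogonal.** Let $\Pi_j$ project onto the subspace of $V_j$ on which call $j$ takes a mean, namely its $W$ for $j<m$ and all of $V_m$ for $j=m$. These subspaces form an orthogonal decomposition of $\mathbb R^d$, and
$$\frac{\widetilde g-\mu}R=\sum_{j=1}^m\frac1{|I_j|}\sum_{i\in I_j}\Pi_ju_i.$$
By orthogonality and (6), its norm is at most $8/(7n)$ times the norm of
$$\sum_j\sum_{i\in I_j}\Pi_ju_i=\sum_{i\in G}u_i+\sum_j\sum_{i\in I_j\setminus G}\Pi_ju_i-\sum_j\sum_{i\in G\setminus I_j}\Pi_ju_i.$$

The first term has norm at most $\tau n/2$. The second is a sum of $m$ orthogonal vectors, each of norm at most $3\cdot3\tau n/2$ by (5) and (7). For the third, (6) gives $|G\setminus I_j|\le2\tau mn$. By Cauchy–Schwarz, its squared norm is
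$$\sum_j\Big\|\sum_{i\in G\setminus I_j}\Pi_ju_i\Big\|^2\le2\tau mn\sum_{i\in G}\sum_j\|\Pi_ju_i\|^2=2\tau mn\sum_{i\in G}\|u_i\|^2\le m\tau^2n^2.$$
The three norms add up to at most $(\frac12+\frac92+1)\tau n\sqrt m=6\tau n\sqrt m$. Hence
$$\|\widetilde g-\mu\|\le\frac{2\sigma}{\sqrt\tau}\cdot\frac8{7n}\cdot6\tau n\sqrt{3\log d}\le24\,\sigma\sqrt{\tau\log d}.\qquad∎$$

## D Proof of Theorem 3

*Proof.* Conditionally on the earlier rounds, the gradients of round $t$ satisfy the hypotheses of Lemma 2 with $\mu=\nabla f_{x_t}(x_t)$ and failure probability $\delta/T$. By a union bound, with probability at least $1-\delta$ all $T$ errors are at most $\Delta=24\sigma\sqrt{\tau\log d}$. Apply Lemma 1. ∎

## E Proof of Corollary 4

*Proof.* Since $1/A\ge2C\sqrt{\log d}\ge6$ and $d\log d\ge1$, condition (1) gives
$$n\ge256\,C^4d^2\log^3d\cdot\log(6T/\delta).$$
Therefore
$$\frac{48\log(6T/\delta)}n\le\frac1{5C^4d^2\log^3d}\le\frac1{C^2\log d}.$$
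This proves the last claim and shows that $576\,\tau_0\log d\le1$. Also $\eta\le1/L$, so Theorem 3 gives (3). Finally, $1/\widehat\alpha^2\le2/\widehat\alpha$ when $\widehat\alpha\ge1/2$, which gives (2). ∎

**Remark 3.** At this batch size and with $\tau=\tau_0$, our $C$ is also valid in the estimation lemma of Shan et al. Put $\lambda=\log(6T/\delta)/n\le48^{-4}$. The error allowed by that lemma at confidence $\delta/T$ is at least $C(\sqrt\epsilon+\lambda^{3/8})\sigma\sqrt{\log d}$. Lemma 2 meets it, because $\sqrt{\tau_0}\le\sqrt\epsilon+\sqrt{48\lambda}\le\sqrt\epsilon+\lambda^{3/8}$.

## F Proof of Proposition 5

This appendix is not used in the convergence proof.

*Proof.* Take $\mathcal X=\mathbb R^d$, $\ell(z;x)=\frac\alpha2\|x-z\|^2$, $x_1=0$ and a constant map $\mathcal D$. Assumptions 1–3 hold with $L=\beta=\alpha$ and $\gamma=1/2$. Then $\widehat\alpha=\alpha/2$, the step-size condition is $\eta\le1/(4\alpha)$, and $\bar x$ is the mean of $\mathcal D$. Fix a unit vector $e$. Each $\mathcal D$ below satisfies the fourth-moment condition with constant 3.

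**Case 1.** We use the standard two-point argument (see Lai et al. [2016, Section 2.1]). Let $\mathcal D_\pm$ be the distributions on $\{e,-e\}$ with means $\pm\epsilon e$. Since $(1-\epsilon)(1+\epsilon)/2\le1/2$, each can be corrupted into the uniform distribution on $\{e,-e\}$. The output of any algorithm then has the same law in both instances.

Take $\sigma=\alpha=\epsilon^2/40$ and $\eta=1$. The right side of (2) is $(1-\alpha/6)^T\epsilon^2+\epsilon^2/2$, which is below $\epsilon^2$ for large $T$. The open balls of radius $\epsilon$ around $\pm\epsilon e$ are disjoint. So (2) fails with probability at least $1/2$ in one of the two instances.

**Case 2.** This range is compatible with (1) for small $\delta$, because before rounding $\epsilon n$ varies continuously from 0 to $\infty$ over the admissible $\epsilon$. Take $\alpha=2$ and $\eta=1/8$, and let $\mathcal D$ and $\mathcal Q$ be point masses at $0$ and $e$. Then $\sigma=0$, and (2) asserts that $x_{T+1}=0$.

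The gradients in a round take two values, which differ by $2e$. Each call keeps either all points or only the copies of one value, and $e\in V$ as long as both values remain. So the estimator returns one of the two values or the sample mean. It follows that $x_{t+1}=\frac34x_t+\frac14s_te$ with $s_t\ge0$, and $s_t=0$ requires at least $(1-\epsilon)^2n$ clean points.

Thus (2) fails if some round has $k=\lfloor2\epsilon n\rfloor+1\le3\epsilon n$ corrupted points. This happens independently in each round, with probability at least
$$\binom nk\epsilon^k(1-\epsilon)^n\ge\Big(\frac{\epsilon n}k\Big)^ke^{-2\epsilon n}\ge e^{-6\epsilon n}\ge\frac{2\delta}T.$$
The failure probability is therefore at least $1-e^{-2\delta}>\delta$.

**Case 3.** Take $\alpha=2$, $\eta=1/8$ and $z=\zeta e$, where $\zeta$ is symmetric and $\Pr[|\zeta|>s]=s^{-5}$ for $s\ge1$. Then $\sigma^2=20/3$, and (2) asserts that $\|x_2\|^2\le20$.

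Nothing is trimmed, so $x_2=\frac1{4n}\sum_i\zeta_ie$. By symmetry,
$$\Pr[\|x_2\|>5]\ge\tfrac12\Pr[|\zeta_1|>20n]=\tfrac12(20n)^{-5}.$$
Since $n=O(\log(1/\delta))$, this exceeds $\delta$ when $\delta$ is small. ∎
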